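# Symmetric duality for higher-order multiobjective programs with a nonsmooth kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a Wolfe type pair of higher-order multiobjective symmetric dual programs over cones in Hilbert spaces, with a kernel $f(x,y)$ that is only locally Lipschitz. The strong duality theorem of Debnath, Gupta and Kumar concerns twice differentiable kernels and solutions whose higher-order variable vanishes. We extend it to weakly convex-concave kernels, which need not be differentiable. A second theorem allows any locally Lipschitz kernel and a nonzero higher-order variable, under a generalized concavity condition and an attainment condition. Both theorems assume nondegenerate and suitably normalized higher-order terms. In place of linearly independent gradients, they require that no stationary weight lie on the boundary of the dual ordering cone. Efficiency in the dual is obtained under generalized convexity and for a fixed weight. Counterexamples show that the regularity conditions of the first theorem, the condition on the weights and the restriction to a fixed weight cannot be omitted.

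**MSC:** 90C29; 90C46; 49J52; 49N15

**Keywords:** symmetric duality; higher-order duality; multiobjective programming; generalized gradient; weak convexity; efficient solutions

## 1 Introduction

We are concerned with vector problems of the form

$$\text{(P)}\qquad K\text{-minimize } \phi(x)\quad\text{subject to } x\in X^0,$$

where $\phi$ takes values in $R^k$ and the order is given by a closed convex pointed cone $K\subset R^k$ with nonempty interior. In symmetric duality, as developed by Dantzig *et al.* [1], a problem and its dual are both built from one kernel $f(x,y)$.

Higher-order multiobjective pairs of Mond-Weir type containing support functions were studied by Chen [2] and, over cones, by Agarwal *et al.* [3]. Suneja and Louhan [4] treated differentiable pairs of Wolfe and Mond-Weir type. Debnath *et al.* [5] added support functions to the Wolfe type pair and proved weak, strong and converse duality. Later work removed a hypothesis from a Mond-Weir type strong duality theorem [6] and introduced cone-invex [7], fractional [8] and unified [9] models. To our knowledge, the kernel is smooth throughout this literature. Nondifferentiability enters only through separate terms such as support functions, and strong duality is derived from Fritz John conditions containing second derivatives of $f$.

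The closest result for a nonsmooth kernel is due to Craven [10]. It treats the scalar first-order pair under convexity hypotheses, by smooth approximation. For one objective and a quadratic higher-order term, the primal program below is also related to the partial forward-backward envelope of Hu *et al.* [11], in which the coupling function is smooth.

In the present paper, the pair in [5] is formulated for a locally Lipschitz kernel on a product of Hilbert spaces. We prove two strong duality theorems. Both keep nondegeneracy and normalization assumptions on the higher-order terms, and both assume that all stationary weights are interior to $K^+$.

- Theorem 3.2 treats solutions with $\bar p=0$ and covers all weakly convex-concave kernels. For twice continuously differentiable data it contains the strong duality theorem of [5], whose hypotheses force $\bar p=0$. At a kink there can be a continuum of stationary weights, and we obtain a dual feasible point with the primal objective value for each of them.
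- Theorem 3.3 allows any locally Lipschitz kernel and any $\bar p$. It assumes generalized concavity at the solution and attainment of an auxiliary maximum. The dual point it produces may differ from the primal one.

Dual efficiency is proved under generalized convexity and with the weight fixed. This restriction is needed in [5] as well (Example 3.5). Examples 3.3 and 3.4 show that the direct nonsmooth transcription of the theorem of [5] is false, both for $C^1$ kernels and for convex-concave kernels.

The proofs use no Fritz John conditions for the primal program. We construct nearby feasible points by varying $y$ and the weight together. The tools are the max-min scalarization of Pascoletti and Serafini [12], Nesterov's smoothing [13], Ekeland's principle [14] and Clarke's calculus [15].

## 2 Definitions and preliminaries

Let $X$ and $Y$ be real Hilbert spaces. Let $C_1\subseteq X$ and $C_2\subseteq Y$ be closed convex cones contained in open sets $S_1$ and $S_2$, and let $D\subset X$ and $E\subset Y$ be nonempty, closed, bounded and convex. The positive dual cone of a set $C$ is $C^+=\{\xi:\langle \xi,x\rangle\ge0\text{ for all }x\in C\}$. The Euclidean norm on $R^k$ is written $|\cdot|$. Fix $e=(e_1,\dots,e_k)\in\operatorname{int}K$ and put

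$$B=\{\mu\in K^+:\mu^Te=1\},\qquad B^\circ=B\cap\operatorname{int}K^+ .$$

The set $B$ is compact and convex, and $B^\circ$ is its interior in the hyperplane $\mu^Te=1$.

**Definition 2.1** A point $\bar x\in X^0$ is a *weak efficient* solution of (P) if $\phi(X^0)$ does not meet $\phi(\bar x)-\operatorname{int}K$. It is *efficient* if $\phi(X^0)$ does not meet $\phi(\bar x)-(K\setminus\{0\})$. For $K$-maximization the signs are reversed.

**Definition 2.2** The *support function* of $D$ is $S(x|D)=\max_{w\in D}\langle x,w\rangle$. It is convex and Lipschitz, with $\partial S(x|D)=\{w\in D:\langle x,w\rangle=S(x|D)\}$. The *normal cone* to a closed convex set $C$ at $y\in C$ is $N_C(y)=-(C-y)^+$. If $C$ is a cone, then $N_C(y)=\{\xi\in -C^+:\langle\xi,y\rangle=0\}$.

**Definition 2.3** [15] For a locally Lipschitz real function $\varphi$ on an open subset of a Hilbert space, let

$$\varphi^\circ(\zeta;d)=\limsup_{\zeta'\to\zeta,\ t\downarrow0}\frac{\varphi(\zeta'+td)-\varphi(\zeta')}{t},\qquad \partial\varphi(\zeta)=\{\xi:\langle\xi,d\rangle\le\varphi^\circ(\zeta;d)\text{ for all }d\}.$$

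If $\zeta=(x,y)$, we write $\partial_x\varphi(x,y)$ and $\partial_y\varphi(x,y)$ for the projections of $\partial\varphi(x,y)$ onto $X$ and $Y$.

We use the following facts from [15, Chapter 2].

- The set $\partial\varphi(\zeta)$ is nonempty, convex and weakly compact. It is bounded by any local Lipschitz constant and has support function $\varphi^\circ(\zeta;\cdot)$.
- It reduces to the gradient for $C^1$ functions and to the usual subdifferential for convex functions.
- Its graph is closed under strong convergence of the points and weak convergence of the gradients.
- One has $\partial(t\varphi)=t\,\partial\varphi$ for real $t$, and $\partial(\varphi+\psi)\subseteq\partial\varphi+\partial\psi$.
- A local minimizer $\zeta$ of $\varphi$ over a closed convex set $C$ satisfies $0\in\partial\varphi(\zeta)+N_C(\zeta)$.

Throughout, $f:S_1\times S_2\to R^k$ is locally Lipschitz. The facts above have three consequences.

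- **(F1)** The support function of $\partial_x\varphi(x,y)$ is $d\mapsto\varphi^\circ(x,y;d,0)$, and similarly for $\partial_y$.
- **(F2)** The generalized gradient of the section $\varphi(x,\cdot)$ at $y$ is contained in $\partial_y\varphi(x,y)$. This follows by comparing support functions.
- **(F3)** If $f$ is $\ell$-Lipschitz near $\zeta$, each element of $\partial(\mu^Tf)(\zeta)$ is within $\ell|\mu-\nu|$ of $\partial(\nu^Tf)(\zeta)$.

We use Ekeland's principle [14] in the following form. Let $\Psi$ be continuous and bounded above on a closed set $Z\subseteq Y$, and let $\bar y\in Z$ and $t>0$. Then some $\hat y\in Z$ satisfies $\Psi(\hat y)\ge\Psi(\bar y)$ and $\Psi(y)\le\Psi(\hat y)+t\|y-\hat y\|$ for all $y\in Z$.

**Definition 2.4** A locally Lipschitz function $\varphi$ is *regular in $x$* at $(\bar x,\bar y)$ if

$$\lim_{t\downarrow0}\frac{\varphi(\bar x+td,\bar y)-\varphi(\bar x,\bar y)}{t}=\varphi^\circ(\bar x,\bar y;d,0)\quad\text{for all }d\in X.$$

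**Definition 2.5** (compare [16]) The kernel $f$ is *$K$-weakly convex-concave* near $(\bar x,\bar y)$ if there are $\rho\ge0$ and open balls $U\ni\bar x$, $V\ni\bar y$ such that, for every $\mu\in B$, the function $\mu^Tf(x,y)+\rho\|x\|^2-\rho\|y\|^2$ is convex in $x$ and concave in $y$ on $U\times V$.

This class is closed under addition. It contains the kernels with a locally Lipschitz derivative, and the locally Lipschitz kernels that are $K$-convex in $x$ and $K$-concave in $y$. The next lemma is a variant of [15, Proposition 2.5.3].

**Lemma 2.1** *In the situation of Definition 2.5, let $\mu\in B$ and $\varphi=\mu^Tf$. Then $\varphi$ is regular in $x$ at $(\bar x,\bar y)$, and*

$$\varphi(\bar x,y)\le\varphi(\bar x,\bar y)+\langle q,y-\bar y\rangle+\rho\|y-\bar y\|^2\quad\text{for all } y\in V,\ q\in\partial_y\varphi(\bar x,\bar y).$$

*Proof* Put $\psi=\varphi+\rho\|x\|^2-\rho\|y\|^2$. Its difference quotients in $x$ are nondecreasing in the step size. By continuity,

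$$\psi^\circ(\bar x,\bar y;d,0)\le[\psi(\bar x+sd,\bar y)-\psi(\bar x,\bar y)]/s$$

for every small $s>0$. Letting $s\downarrow0$ gives regularity, since the opposite inequality is automatic. The same argument for $-\psi$ in $y$, together with (F1), shows that $\partial_y(-\psi)(\bar x,\bar y)$ is the subdifferential of the convex function $-\psi(\bar x,\cdot)$ at $\bar y$. Removing the quadratic terms gives both assertions. $\square$

For $i=1,\dots,k$, let $h_i:S_1\times S_2\times Y\to R$ and $g_i:S_1\times S_2\times X\to R$ be such that $h_i$, $\nabla_{p_i}h_i$, $g_i$ and $\nabla_{r_i}g_i$ are continuously Fréchet differentiable. We write $h(x,y,p)$ and $\langle p,\nabla_ph(x,y,p)\rangle$ for the vectors with components $h_i(x,y,p_i)$ and $\langle p_i,\nabla_{p_i}h_i(x,y,p_i)\rangle$, and likewise for $g$. An operator is called invertible if it has a bounded inverse.

## 3 Problem formulation

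We consider the following nonsmooth Wolfe type pair.

**(NWP)** $K$-minimize

$$P=f(x,y)+h(x,y,p)-\langle p,\nabla_ph(x,y,p)\rangle+\big(S(x|D)-\langle y,q\rangle\big)e$$

over $(x,y,\lambda,z,p,q)$, subject to

$$\begin{gathered}q-\sum_{i=1}^k\lambda_i\nabla_{p_i}h_i(x,y,p_i)\in\partial_y(\lambda^Tf)(x,y),\qquad z-q\in C_2^+,\\ \lambda\in B^\circ,\quad x\in C_1,\quad y\in S_2,\quad z\in E.\end{gathered}$$

**(NWD)** $K$-maximize

$$Q=f(u,v)+g(u,v,r)-\langle r,\nabla_rg(u,v,r)\rangle-\big(S(v|E)+\langle u,c\rangle\big)e$$

over $(u,v,\lambda,w,r,c)$, subject to

$$\begin{gathered}c-\sum_{i=1}^k\lambda_i\nabla_{r_i}g_i(u,v,r_i)\in\partial_x(\lambda^Tf)(u,v),\qquad c+w\in C_1^+,\\ \lambda\in B^\circ,\quad u\in S_1,\quad v\in C_2,\quad w\in D.\end{gathered}$$

A subscript, as in $\text{(NWD)}_\mu$, means that the weight is fixed at $\lambda=\mu$. We also put

$$L(x,v)=f(x,v)+\big(S(x|D)-S(v|E)\big)e .$$

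**Remark 3.1** If $X=R^n$, $Y=R^m$ and $f$ is $C^1$, the inclusions determine $q$ and $c$. The two programs are then (WHP) and (WHD) of [5].

Let $F_{x,u}$ and $G_{v,y}$ be sublinear functionals such that

$$F_{x,u}(a)+\langle u,a\rangle\ge0\quad(x\in C_1,\ a\in C_1^+),\qquad G_{v,y}(b)+\langle y,b\rangle\ge0\quad(v\in C_2,\ b\in C_2^+).$$

A feasible point of (NWD) satisfies the *$F$-condition* if, for all $x\in C_1$,

$$\lambda^T\big[f(x,v)-f(u,v)-g(u,v,r)+\langle r,\nabla_rg(u,v,r)\rangle\big]+\langle x-u,w\rangle\ge F_{x,u}(c+w).$$

A feasible point of (NWP) satisfies the *$G$-condition* if, for all $v\in C_2$,

$$\lambda^T\big[f(x,y)-f(x,v)+h(x,y,p)-\langle p,\nabla_ph(x,y,p)\rangle\big]+\langle v-y,z\rangle\ge G_{v,y}(z-q).$$

For smooth $f$, these conditions follow from the hypotheses of [5, Theorem 3.1] by weighting with $\lambda$ and using sublinearity. The weak duality argument of [5] carries over.

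**Theorem 3.1** (Weak duality) *Let $(x,y,\lambda,z,p,q)$ be feasible for (NWP) and satisfy the $G$-condition. Let $(u,v,\lambda,w,r,c)$ be feasible for (NWD) and satisfy the $F$-condition. Then $Q-P\notin K\setminus\{0\}$.*

*Proof* Since $G_{v',y}(z-q)\ge-\langle y,z-q\rangle$ and $\langle v',z\rangle\le S(v'|E)$, the $G$-condition gives

$$\lambda^TL(x,v')\le\lambda^TP\quad\text{for all }v'\in C_2. \tag{1}$$

Likewise, $F_{x,u}(c+w)\ge-\langle u,c+w\rangle$ and $\langle x,w\rangle\le S(x|D)$ give $\lambda^TQ\le\lambda^TL(x,v)$. Hence $\lambda^T(Q-P)\le0$, and the result follows from $\lambda\in\operatorname{int}K^+$. $\square$

In all examples $K=R^k_+$, $e=(1,\dots,1)$, $S_1=X$, $S_2=Y$, $h_i=-\frac12\|p_i\|^2$, $F_{x,u}(a)=\langle x-u,a\rangle$ and $G_{v,y}(b)=\langle v-y,b\rangle$. Unless stated otherwise, $g=0$, $D=\{0\}$ and $E=\{0\}$. With $\hat p=\sum_i\lambda_ip_i$, the primal objective and inclusion become

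$$P_i=f_i(x,y)+\tfrac12\|p_i\|^2-\langle y,q\rangle,\qquad q+\hat p\in\partial_y(\lambda^Tf)(x,y).$$

**Example 3.1** Let $k=2$, $X=Y=C_1=C_2=R$ and

$$f_{1,2}(x,y)=\pm(x+y)+2|x|-\tfrac14|y|-y^2+\tfrac14\big(\exp(-|x|-|y|)-1\big).$$

The jump of $\partial f_i/\partial x$ across $x=0$ depends on $y$, so this kink cannot be moved into a support function. Each $f_i$ is convex in $x$, which gives the $F$-condition. Each $f_i+y^2/2$ is concave in $y$, and $q=0$ at feasible points. Therefore

$$\lambda^Tf(x,v)\le\lambda^Tf(x,y)+\hat p(v-y)-\tfrac12(v-y)^2\le\lambda^Tf(x,y)+\tfrac12\hat p^2\le\lambda^TP,$$

which is the $G$-condition. Taking $v=0$ gives $\lambda^TP\ge0$ at every feasible point. Since $\partial_y(\lambda^Tf)(0,0)=\lambda_1-\lambda_2+[-\frac12,\frac12]$, the point $x=y=0$, $p=0$ is feasible, and hence weak efficient, for every weight with $\frac14\le\lambda_1\le\frac34$. Theorem 3.2 below applies to it.

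We prepare for strong duality with five lemmas. Fix $(\bar x,\bar y)\in C_1\times S_2$ and define $J:X\to R^k$ by $(Jd)_i=\langle\nabla_xh_i(\bar x,\bar y,0),d\rangle$. The first lemma shows that the higher-order variables absorb a small error $s$ in the primal inclusion at a quadratic cost.

**Lemma 3.1** *Suppose that $\nabla_{p_i}h_i(\bar x,\bar y,0)=0$ and that $\nabla_{p_ip_i}h_i(\bar x,\bar y,0)$ is invertible for all $i$. Then there are an $R^k$-valued function $H(x,y,s)$, defined near $(\bar x,\bar y,0)$, and a constant $M_1$ with the following properties on the domain of $H$.*

- (a) *$H(x,y,s)=H(\bar x,y,s)+J(x-\bar x)+o(\|x-\bar x\|)$ as $(x,y,s)\to(\bar x,\bar y,0)$.*
- (b) *$|H(\bar x,y,s)-h(\bar x,y,0)|\le M_1\big(\|s\|^2+\sum_i\|\nabla_{p_i}h_i(\bar x,y,0)\|^2\big)$.*
- (c) *If $x\in C_1$, $\mu\in B^\circ$, $q\in E-C_2^+$ and $q-s\in\partial_y(\mu^Tf)(x,y)$, then*
$$f(x,y)+H(x,y,s)+\big(S(x|D)-\langle y,q\rangle\big)e$$
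*is the objective value of a feasible point of (NWP).*

*Proof* The implicit function theorem gives $C^1$ maps $\pi_i(x,y,s)$, vanishing at $(\bar x,\bar y,0)$, with $\nabla_{p_i}h_i(x,y,\pi_i)=e_is$. Put $H_i=h_i(x,y,\pi_i)-e_i\langle s,\pi_i\rangle$. Then $\nabla_xH_i=(\nabla_xh_i)(x,y,\pi_i)$ is continuous, which gives (a).

Near $p_i=0$, the map $p_i\mapsto\nabla_{p_i}h_i(\bar x,y,p_i)$ is bi-Lipschitz, uniformly for $y$ near $\bar y$. So at $x=\bar x$ we have

$$\|\pi_i\|=O\big(\|e_is-\nabla_{p_i}h_i(\bar x,y,0)\|\big),\qquad H_i-h_i(\bar x,y,0)=O(\|\pi_i\|^2),$$

which gives (b). For (c), take $p_i=\pi_i$, choose $z\in E$ with $z-q\in C_2^+$, and note that $\sum_i\mu_ie_is=s$. $\square$

In the next four lemmas $\bar y\in C_2$, and $(E_0,C_0)$ denotes either $(E,C_2)$ or $(\{q_0\},Y)$ with $q_0\in E-C_2^+$. In both cases $E_0-C_0^+\subseteq E-C_2^+$. For $y\in C_0$ put

$$T(y)=\{q\in E_0-C_0^+:\langle y,q\rangle=S(y|E_0)\}.$$

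This set contains $\partial S(y|E_0)+N_{C_0}(y)$. The set of *stationary weights* is

$$\Lambda=\{\mu\in B:\ \partial_y(\mu^Tf)(\bar x,\bar y)\cap T(\bar y)\ne\emptyset\}. \tag{2}$$

**Lemma 3.2** *Let $\mu_j\to\mu$ in $B$, $(x_j,y_j)\to(\bar x,\bar y)$ with $y_j\in C_0$, and $s_j\to0$. If $q_j\in T(y_j)$ and $q_j-s_j\in\partial_y(\mu_j^Tf)(x_j,y_j)$, then $\mu\in\Lambda$. In particular, $\Lambda$ is compact.*

*Proof* Choose $\xi_j$ with $(\xi_j,q_j-s_j)\in\partial(\mu_j^Tf)(x_j,y_j)$. This sequence is bounded, so a subsequence converges weakly to some $(\xi,q)$. By (F3) and closedness of the graph, $(\xi,q)\in\partial(\mu^Tf)(\bar x,\bar y)$. The set $E_0-C_0^+$ is weakly closed because $E_0$ is weakly compact. Also $\langle y_j,q_j\rangle\to\langle\bar y,q\rangle$ along the subsequence. Hence $q\in T(\bar y)$. $\square$

**Lemma 3.3** *Let $\Omega\subseteq B$ be nonempty, compact and convex, and let $x\in S_1$ and $t,\theta,\delta>0$. Suppose that $Z=\{y\in C_0:\|y-\bar y\|\le\delta\}$ lies in $S_2$. Let $b(y)$ differ from $f(x,y)-S(y|E_0)e$ by a constant vector and be Lipschitz on $Z$. Then there are $\hat y\in Z$ and $\hat\mu\in\Omega$ such that:*

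- (a) *$\hat\mu$ minimizes $\mu^Tb(\hat y)+\frac12t^2|\mu|^2$ over $\Omega$;*
- (b) *$\min_{\mu\in\Omega}\mu^Tb(\bar y)+\theta\|\hat y-\bar y\|^2\le\nu^Tb(\hat y)+\frac12t^2|\nu|^2$ for every $\nu\in\Omega$;*
- (c) *if $\|\hat y-\bar y\|<\delta$, there are $q\in T(\hat y)$ and $s\in Y$ with*
$$q-s\in\partial_y(\hat\mu^Tf)(x,\hat y),\qquad\|s\|\le2\theta\|\hat y-\bar y\|+t.$$

*Proof* For $a\in R^k$ let $\Phi(a)=\min_{\mu\in\Omega}(\mu^Ta+\frac12t^2|\mu|^2)$. Apply Ekeland's principle on $Z$ to

$$\Psi(y)=\Phi(b(y))-\theta\|y-\bar y\|^2$$

to obtain $\hat y$, and define $\hat\mu$ by (a). The inequality $\Psi(\hat y)\ge\Psi(\bar y)$ gives (b).

Write $\hat b=b(\hat y)$. By strong convexity in $\mu$,

$$\mu^T\hat b+\tfrac12t^2|\mu|^2\ge\Phi(\hat b)+\tfrac12t^2|\mu-\hat\mu|^2\qquad(\mu\in\Omega).$$

Adding $\mu^T(a-\hat b)$ and completing the square, we get

$$\Phi(a)\ge\Phi(\hat b)+\hat\mu^T(a-\hat b)-\frac{|a-\hat b|^2}{2t^2}.$$

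Let $\ell$ be a Lipschitz constant of $b$. The last inequality and Ekeland's inequality show that $\hat y$ maximizes over $Z$ the function

$$\hat\mu^Tf(x,y)-S(y|E_0)-\theta\|y-\bar y\|^2-t\|y-\hat y\|-\frac{\ell^2}{2t^2}\|y-\hat y\|^2 .$$

If $\|\hat y-\bar y\|<\delta$, then $\hat y$ is a local maximizer over $C_0$. The necessary condition for a constrained extremum, the sum rule and (F2) now give (c). $\square$

For $\mu\in B$ and $d\in X$, define

$$\gamma(\mu,d)=(\mu^Tf)^\circ(\bar x,\bar y;d,0)+\mu^TJd+\max_{w\in\partial S(\bar x|D)}\langle w,d\rangle .$$

By (F1) and (F3), $\gamma$ is continuous in $\mu$. The following lemma is the main step.

**Lemma 3.4** *Let the assumptions of Lemma 3.1 hold, and let $\Lambda\subseteq B^\circ$. Suppose that no objective value of a feasible point of (NWP) lies in $\bar a-\operatorname{int}K$, where*

$$\bar a=f(\bar x,\bar y)+h(\bar x,\bar y,0)+\big(S(\bar x|D)-S(\bar y|E_0)\big)e.$$

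*Let $\nu\in\Lambda$ and $A\ge0$ satisfy, for all $y\in C_0$ near $\bar y$,*

$$\nu^T[f(\bar x,y)-f(\bar x,\bar y)]-S(y|E_0)+S(\bar y|E_0)\le A\|y-\bar y\|^2, \tag{3}$$

$$|h(\bar x,y,0)-h(\bar x,\bar y,0)|+\sum_i\|\nabla_{p_i}h_i(\bar x,y,0)\|^2\le A\|y-\bar y\|^2. \tag{4}$$

*Let $d\in C_1-\bar x$. Then $\gamma(\nu,d)\ge0$ in each of the following cases:*

- (i) *$A=0$;*
- (ii) *$\mu^Tf$ is regular in $x$ at $(\bar x,\bar y)$ for all $\mu\in\Lambda$, and $\nu$ minimizes $\gamma(\cdot,d)$ over $\Lambda$.*

*Proof* **Step 1: construction.** Let $\rho>0$, and let $\kappa>0$ be so small that

$$\Omega=\operatorname{conv}\Lambda+\{\zeta\in R^k:\zeta^Te=0,\ |\zeta|\le\kappa\}\subseteq B^\circ .$$

This is possible because $\Lambda$ is compact. For small $t\ge0$ put $x_t=\bar x+td\in C_1$ and

$$\Theta(x,y)=f(x,y)+Jx+\big(S(x|D)-S(y|E_0)\big)e,\qquad b_t(y)=\Theta(x_t,y)-\Theta(\bar x,\bar y).$$

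Choose $\delta$ and $\ell$, independent of $\rho$ and $\kappa$, such that on the set $Z$ of Lemma 3.3 the inequalities (3) and (4) hold and, for small $t$, the map $b_t$ is Lipschitz with $|b_t-b_0|\le\ell t$. For $t>0$, apply Lemma 3.3 with $x=x_t$, $b=b_t$ and $\theta=A+\rho$. Call the resulting points $y_t$ and $\mu_t$. All limits below are taken as $t\downarrow0$ with $\rho$ and $\kappa$ fixed.

**Step 2: distance from $y_t$ to $\bar y$.** Put $\Delta_t=\nu^T(b_t(y_t)-b_0(y_t))$. By (3),

$$\nu^Tb_t(y_t)\le\Delta_t+A\|y_t-\bar y\|^2. \tag{5}$$

Since $|b_t(\bar y)|\le\ell t$, Lemma 3.3(b) and (5) give

$$\rho\|y_t-\bar y\|^2\le\Delta_t-\min_{\mu\in\Lambda}\mu^Tb_t(\bar y)+\kappa\ell t+O(t^2). \tag{6}$$

The right side is $O(t)$, so $y_t\to\bar y$. The definition of the generalized directional derivative, with base points $(\bar x,y_t)$, now yields

$$\Delta_t\le t\gamma(\nu,d)+o(t). \tag{7}$$

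Let $\eta=\limsup\|y_t-\bar y\|^2/t$ and $M_2=\max_{\mu\in B}|\mu|$. By (6),

$$\eta\le(2M_2+\kappa)\ell/\rho. \tag{8}$$

In case (ii), $\mu^Tb_t(\bar y)/t\to\gamma(\mu,d)$ for each $\mu\in\Lambda$. These functions of $\mu$ are $\ell$-Lipschitz, so the convergence is uniform on $\Lambda$. Their minimum therefore tends to $\gamma(\nu,d)$, and (6) and (7) give the better bound

$$\eta\le\kappa\ell/\rho. \tag{9}$$

**Step 3: the change in the objectives is almost parallel to $e$.** For small $t$, Lemma 3.3(c) provides $q_t\in T(y_t)$ and $s_t\to0$ with

$$q_t-s_t\in\partial_y(\mu_t^Tf)(x_t,y_t),\qquad\limsup\|s_t\|^2/t\le4(A+\rho)^2\eta. \tag{10}$$

By Lemma 3.2, every cluster point of $\mu_t$ lies in $\Lambda$. Thus $\operatorname{dist}(\mu_t,\Lambda)<\kappa$ for small $t$, and $\mu_t$ is interior to $\Omega$ in the hyperplane $\mu^Te=1$. Lemma 3.3(a) then implies

$$b_t(y_t)+t^2\mu_t=\tau_te$$

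for some real $\tau_t$. Multiplying by $\nu^T$ and using (5) and (7), we obtain

$$\limsup\tau_t/t\le\gamma(\nu,d)+A\eta. \tag{11}$$

**Step 4: comparison with $\bar a$.** By Lemma 3.1(c), (10) and $q_t\in T(y_t)$, the vector

$$P_t=f(x_t,y_t)+H(x_t,y_t,s_t)+\big(S(x_t|D)-S(y_t|E_0)\big)e$$

is the objective value of a feasible point of (NWP). We have $P_t-\bar a=\tau_te+\varepsilon_t$, where

$$\varepsilon_t=H(x_t,y_t,s_t)-tJd-h(\bar x,\bar y,0)-t^2\mu_t.$$

Lemma 3.1(a), (b), together with (4) and (10), gives

$$\limsup|\varepsilon_t|/t\le\big[(M_1+1)A+4M_1(A+\rho)^2\big]\eta. \tag{12}$$

As $e\in\operatorname{int}K$, there is $M_3>0$ with $M_3|\varepsilon|e-\varepsilon\in K$ for all $\varepsilon\in R^k$. If $\tau_t+M_3|\varepsilon_t|$ were negative, $P_t$ would lie in $\bar a-\operatorname{int}K$. So this number is nonnegative, and (11) and (12) yield

$$0\le\gamma(\nu,d)+M_4\big[A+(A+\rho)^2\big]\eta,$$

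with $M_4$ independent of $\rho$ and $\kappa$. In case (i), use (8) and let $\rho\downarrow0$. In case (ii), take $\rho=1$, use (9) and let $\kappa\downarrow0$. $\square$

**Lemma 3.5** *Let $\mu\in B$, and suppose that $\gamma(\mu,d)\ge0$ for all $d\in C_1-\bar x$. Then there are $w\in D$ and $c\in X$ with*

$$c-\sum_i\mu_i\nabla_xh_i(\bar x,\bar y,0)\in\partial_x(\mu^Tf)(\bar x,\bar y),\qquad c+w\in C_1^+,\qquad\langle\bar x,c\rangle=-S(\bar x|D).$$

*Proof* By (F1), $\gamma(\mu,\cdot)$ is the support function of the weakly compact convex set

$$\Gamma=\partial_x(\mu^Tf)(\bar x,\bar y)+\sum_i\mu_i\nabla_xh_i(\bar x,\bar y,0)+\partial S(\bar x|D).$$

By continuity and homogeneity, it is nonnegative on the closed cone generated by $C_1-\bar x$, which is $(C_1-\bar x)^{++}$. If $\Gamma$ did not meet $(C_1-\bar x)^+$, strict separation would give $d\in(C_1-\bar x)^{++}$ with $\gamma(\mu,d)<0$, a contradiction.

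So there are $w\in\partial S(\bar x|D)$ and $c$ satisfying the first assertion, with $\langle c+w,x-\bar x\rangle\ge0$ for all $x\in C_1$. The choices $x=0$ and $x=2\bar x$ give $\langle c+w,\bar x\rangle=0$, and the other two assertions follow. $\square$

**Theorem 3.2** (Strong duality) *Let $(\bar x,\bar y,\bar\lambda,\bar z,\bar p=0,\bar q)$ be a weak efficient solution of (NWP) with objective value $\bar P$, and let*

$$\Lambda=\{\mu\in B:\bar q\in\partial_y(\mu^Tf)(\bar x,\bar y)\}.$$

*Assume that:*

- (I) *$\nabla_{p_ip_i}h_i(\bar x,\bar y,0)$ is invertible for all $i$;*
- (II) *$\Lambda\subseteq\operatorname{int}K^+$;*
- (III) *$f$ is $K$-weakly convex-concave near $(\bar x,\bar y)$ or, more generally, for each $\mu\in\Lambda$:*
  - (a) *$\mu^Tf$ is regular in $x$ at $(\bar x,\bar y)$, and*
  - (b) *$\mu^Tf(\bar x,y)\le\mu^Tf(\bar x,\bar y)+\langle\bar q,y-\bar y\rangle+A_\mu\|y-\bar y\|^2$ for some $A_\mu$ and all $y$ near $\bar y$;*
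- (IV) *for all $i$, $h_i(\bar x,y,0)-h_i(\bar x,\bar y,0)=O(\|y-\bar y\|^2)$, and at $(\bar x,\bar y,0)$ we have $\nabla_{p_i}h_i=0$, $h_i=g_i$ and $\nabla_xh_i=\nabla_{r_i}g_i$.*

*Then $\bar\lambda\in\Lambda$, and for every $\mu\in\Lambda$ there are $\bar w$ and $\bar c$ such that $(\bar x,\bar y,\mu,\bar w,\bar r=0,\bar c)$ is feasible for (NWD) with objective value $\bar P$.*

*If, in addition, $(\bar x,\bar y,\mu,\bar z,0,\bar q)$ satisfies the $G$-condition and all feasible points of $\text{(NWD)}_\mu$ satisfy the $F$-condition, then this dual point is efficient for $\text{(NWD)}_\mu$.*

*Proof* By Lemma 2.1, it suffices to work with (III)(a) and (III)(b). Feasibility and (IV) give $\bar\lambda\in\Lambda$.

We first show that

$$\bar y\in C_2,\qquad\langle\bar y,\bar q\rangle=S(\bar y|E). \tag{13}$$

Take $q'\in E-C_2^+$ and small $t>0$. Apply Lemma 3.1 at $(\bar x,\bar y)$ with $\mu=\bar\lambda$, $s=t(q'-\bar q)$ and $q=\bar q+s$. This gives a feasible point with objective value

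$$\bar P-t\langle\bar y,q'-\bar q\rangle e+O(t^2).$$

Weak efficiency forces $\langle\bar y,q'\rangle\le\langle\bar y,\bar q\rangle$ for all $q'\in E-C_2^+$. It follows that $\bar y\in C_2^{++}=C_2$ and

$$S(\bar y|E)\le\langle\bar y,\bar q\rangle\le\langle\bar y,\bar z\rangle\le S(\bar y|E),$$

which proves (13).

Now take $(E_0,C_0)=(\{\bar q\},Y)$. Then (2) is the set $\Lambda$ of the theorem, and $\bar a=\bar P$. Given $d\in C_1-\bar x$, choose $\nu$ minimizing $\gamma(\cdot,d)$ over the compact set $\Lambda$. For large $A$, inequality (3) follows from (III)(b), and (4) follows from (IV) and the differentiability of $\nabla_{p_i}h_i$. Lemma 3.4(ii) therefore gives

$$\gamma(\mu,d)\ge\gamma(\nu,d)\ge0\quad\text{for all }\mu\in\Lambda.$$

Since $d$ was arbitrary, Lemma 3.5 applies to each $\mu\in\Lambda$ and supplies $\bar w$ and $\bar c$. By (II), (IV) and (13), the point $(\bar x,\bar y,\mu,\bar w,0,\bar c)$ is feasible for (NWD). Its objective value is

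$$f(\bar x,\bar y)+g(\bar x,\bar y,0)+\big(S(\bar x|D)-S(\bar y|E)\big)e=\bar P .$$

Finally, $(\bar x,\bar y,\mu,\bar z,0,\bar q)$ is feasible for (NWP) with value $\bar P$. The last assertion thus follows from Theorem 3.1. $\square$

**Remark 3.2** For twice continuously differentiable data, the hypotheses of [5, Theorem 3.2] at a primal solution imply those above. Hypotheses (II) and (III) of [5] force $\bar p=0$; see equation (22) there. Its definite Hessians give our (I). Its linearly independent gradients give $\Lambda=\{\bar\lambda\}$ and hence our (II). Our (III) is automatic, and its hypothesis (V) gives our (IV). Note also that (II) always holds when $k=1$.

Under generalized concavity, hypothesis (III) and the restriction $\bar p=0$ can both be removed. We then need a stronger normalization of $h$ and $g$, and hypothesis (II) has to refer to the pair $(E,C_2)$.

**Theorem 3.3** (Strong duality for locally Lipschitz kernels) *Let $(\bar x,\bar y,\bar\lambda,\bar z,\bar p,\bar q)$ be a weak efficient solution of (NWP) that satisfies the $G$-condition, and let $\bar P$ be its objective value. Suppose that*

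$$\sigma(v)=\min_{\mu\in B}\mu^T\big(L(\bar x,v)-\bar P\big)$$

*attains its maximum over $C_2$ at $\bar v$. Assume that:*

- (I) *$\nabla_{p_ip_i}h_i(\bar x,\bar v,0)$ is invertible for all $i$;*
- (II) *if $\mu\in B$ and some $q\in\partial_y(\mu^Tf)(\bar x,\bar v)\cap(E-C_2^+)$ satisfies $\langle\bar v,q\rangle=S(\bar v|E)$, then $\mu\in\operatorname{int}K^+$;*
- (III) *$h_i$, $\nabla_{p_i}h_i$, $g_i$ and $\nabla_{r_i}g_i$ vanish at all points $(x,y,0)$, for all $i$.*

*Then there are $\bar w$ and $\bar c$ such that $(\bar x,\bar v,\bar\lambda,\bar w,\bar r=0,\bar c)$ is feasible for (NWD) with objective value $\bar P$. This point is efficient for $\text{(NWD)}_{\bar\lambda}$ if all feasible points of that program satisfy the $F$-condition.*

*Proof* We use the lemmas with $(E_0,C_0)=(E,C_2)$ and with $\bar v$ in place of $\bar y$. Hypothesis (II) says that the set (2) lies in $B^\circ$, and (III) gives $J=0$.

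Apply Lemma 3.3 with $\Omega=B$, $x=\bar x$, $\theta=1$, a small $\delta$ and $b=L(\bar x,\cdot)-\bar P$. Call the resulting points $v_t$ and $\mu_t$. In part (b) of that lemma, choose $\nu$ attaining the minimum that defines $\sigma(v_t)$. Then

$$\sigma(\bar v)+\|v_t-\bar v\|^2\le\sigma(v_t)+O(t^2)\le\sigma(\bar v)+O(t^2),$$

so $v_t\to\bar v$ as $t\downarrow0$. Let $\mu^*$ be a cluster point of $\mu_t$. By Lemmas 3.3(c) and 3.2, $\mu^*\in\Lambda\subseteq B^\circ$. By Lemma 3.3(a), $\mu^*$ minimizes the linear function $\mu^Tb(\bar v)$ over $B$. As $\mu^*\in B^\circ$, it follows that

$$L(\bar x,\bar v)=\bar P+\tau e$$

for some real $\tau$.

Inequality (1) gives $\tau\le0$. On the other hand, $\mu^*\in\Lambda$ and (III) show that (NWP) has a feasible point $(\bar x,\bar v,\mu^*,z,0,q)$ with objective value $L(\bar x,\bar v)$. Weak efficiency gives $\tau\ge0$. Hence $L(\bar x,\bar v)=\bar P$.

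By (1) again, $\bar v$ maximizes $\bar\lambda^TL(\bar x,\cdot)$ over $C_2$. The necessary condition for this maximum and (F2) give $\bar\lambda\in\Lambda$. Moreover, (3) and (4) hold with $\nu=\bar\lambda$ and $A=0$, and $\bar a=\bar P$. Lemma 3.4(i) yields $\gamma(\bar\lambda,d)\ge0$ for all $d\in C_1-\bar x$.

Lemma 3.5 and (III) now provide the stated dual feasible point, whose objective value is $L(\bar x,\bar v)=\bar P$. Efficiency follows from Theorem 3.1. $\square$

**Remark 3.3** A maximizer $\bar v$ exists if $Y$ is finite-dimensional and $\bar\lambda^TL(\bar x,v)\to-\infty$ as $\|v\|\to\infty$ in $C_2$. If $\bar p=0$ and (I) holds at $(\bar x,\bar y,0)$, then $\bar y$ itself is a maximizer. Indeed, (13) and (III) give $\sigma(\bar y)=0$, while (1) gives $\sigma\le0$ on $C_2$.

**Example 3.2** Let $k=1$, $X=Y=R$, $C_1=C_2=R_+$ and

$$f(x,y)=x^2-\tfrac12(y-x)^2-(y-x)_+,$$

where $t_+=\max(t,0)$. Here $f+y^2/2$ is concave in $y$, and $\partial_yf$ is the superdifferential of $f(x,\cdot)$. At each primal feasible point we therefore have

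$$f(x,v)\le f(x,y)+\tfrac12p^2+q(v-y),$$

which is the $G$-condition. By (1), $P\ge f(x,x)\ge0$. Thus $(\bar x,\bar y,\bar p,\bar q)=(0,-1,1,0)$, which has value $0$, is optimal.

Since $\bar y\notin C_2$, no dual feasible point has $v=\bar y$. Theorem 3.3 applies with $\bar v=0$, although $f$ is not regular in $x$ at $(0,0)$. Indeed, $\partial_xf(0,0)=[0,1]$, and $u=v=0$ is dual feasible with value $0$.

**Example 3.3** Neither part of hypothesis (III) of Theorem 3.2 can be omitted, and the exponent $2$ in (III)(b) cannot be lowered.

Let $k=1$, $X=Y=C_2=R$ and $C_1=R_+$. If the partial derivative $f_y$ is continuous, (NWP) amounts to minimizing $P=f+f_y^2/2$ over $x\ge0$. A dual feasible point with $u=v=0$ exists only if $\partial_xf(0,0)$ meets $R_+$. For $0<\alpha\le1$ put

$$\omega=y^2+x_+^{1/\alpha},\qquad\psi=y\,\omega^{\alpha/2},\qquad\beta=\frac{1-\alpha}{2\alpha}.$$

The derivative $\psi_y=\omega^{\alpha/2}+\alpha y^2\omega^{\alpha/2-1}$, read as $0$ where $\omega=0$, is continuous and at least $\omega^{\alpha/2}$. For $x>0$ we have $\psi_x=\frac12y\,\omega^{\alpha/2-1}x^{1/\alpha-1}$. From $|y|\le\omega^{1/2}$ and $x\le\omega^\alpha$ we obtain, uniformly in $y$,

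$$|\psi_x|\le\tfrac12x^\beta,\qquad|\psi_{xx}|\le\text{const}\cdot x^{\beta-1}.$$

(a) Take $\alpha=1$ and $f=-3x+4\psi$. This kernel is locally Lipschitz, and $f(0,y)=4y|y|$ satisfies (III)(b). For $x\ge0$ we have $P\ge-3\omega-4\omega+8\omega\ge0$, so the origin is optimal, with $\bar p=0$. However, $\partial_xf(0,0)\subseteq[-5,-1]$.

(b) Take $\alpha<1$ and $f=-x+Mx_+^{1+\beta}+4\psi+y^3$. This kernel is $C^1$, so (III)(a) holds. For large $M$ it is even convex in $x$. It satisfies (III)(b) with exponent $1+\alpha$ in place of $2$. For $x\ge0$, the inequalities $f_y^2/2\ge8\omega^\alpha+\frac92y^4$ and $4|\psi|\le2y^2+2\omega^\alpha$ give

$$P\ge5\omega^\alpha+\tfrac92y^4-2y^2-|y|^3\ge0,$$

because $y^2$ and $|y|^3$ are at most $|y|^{2\alpha}+y^4\le\omega^\alpha+y^4$. The origin is again optimal, with $\bar p=0$, but $f_x(0,0)=-1$.

**Example 3.4** Hypothesis (II) cannot be omitted from either strong duality theorem. Nor can it be replaced by linear independence of all choices of generalized gradients.

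Let $k=2$, $X=R$, $C_1=R_+$, $Y=C_2=R^2$ and $E=\{(0,1)\}$, so that $q=(0,1)$. Take the convex-concave kernel

$$f_1=x+2y_1-\tfrac12y_1^2+y_2,\qquad f_2=2x^2-2x-|y_1|-\tfrac12y_1^2+y_2 .$$

Consider any primal feasible point. If $0\le y_1\le4$, then $P_1\ge0$. Otherwise, $\partial f_1/\partial y_1$ and $\partial f_2/\partial y_1$ have the same sign, and the constraint forces $\|p_1\|\ge|2-y_1|$ or $\|p_2\|\ge1+|y_1|$. These give $P_1\ge x+2$ and $P_2\ge2(x-\frac12)^2$, respectively.

Hence the origin, with $\bar\lambda=(\frac14,\frac34)$ and $\bar p=0$, is weak efficient. It satisfies the $G$-condition by concavity, and we may take $\bar v=0$. The generalized gradients of $f_1$ and $f_2$ in $y$ at the origin are $(2,1)$ and $(s,1)$ with $|s|\le1$. Every such pair is linearly independent.

Nevertheless, $\Lambda=\{\mu\in B:2\mu_1\le\mu_2\}$ contains the boundary weight $(0,1)$. Dual feasibility at the origin requires $\mu_1\ge2\mu_2$, and this fails for every $\mu\in\Lambda$.

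**Example 3.5** The weight must be fixed in the efficiency assertions, even under all the hypotheses of [5].

Let $k=2$, $X=C_1=R$, $Y=C_2=R^2$, $E=\{(0,1)\}$, $g_i=r_i^2/2$ and

$$f_{1,2}=\pm(x+y_1)+x^2-\tfrac12\|y\|^2+y_2 .$$

The convexity hypotheses of [5, Theorem 3.1] reduce to the valid inequalities

$$(x-u)^2-(x-u)r_i+\tfrac12r_i^2\ge0,\qquad\tfrac12\|v-y-p_i\|^2\ge0.$$

Put $\theta=\lambda_1-\lambda_2$. Primal feasibility gives $\hat p=(\theta,0)-y$, and so $\lambda^TP\ge x^2+\theta x+\theta^2/2\ge0$. The origin, with $\bar\lambda=(\frac12,\frac12)$ and $\bar p=0$, is therefore weak efficient with value $(0,0)$. The gradients $\nabla_yf_i(0,0)=(\pm1,1)$ are independent, and all hypotheses of [5, Theorem 3.2] hold there.

Yet $u=\frac14$, $v=(-\frac14,0)$, $\lambda=(\frac14,\frac34)$, $r=0$ is dual feasible with the larger value $(\frac1{32},\frac1{32})$.

**Theorem 3.4** (Converse duality) *Let $(\bar u,\bar v,\bar\lambda,\bar w,\bar r=0,\bar c)$ be a weak efficient solution of (NWD) with objective value $\bar Q$, and let*

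$$\Lambda^*=\{\mu\in B:\bar c\in\partial_x(\mu^Tf)(\bar u,\bar v)\}.$$

*Assume that:*

- (I) *$\nabla_{r_ir_i}g_i(\bar u,\bar v,0)$ is invertible for all $i$;*
- (II) *$\Lambda^*\subseteq\operatorname{int}K^+$;*
- (III) *$f$ is $K$-weakly convex-concave near $(\bar u,\bar v)$;*
- (IV) *for all $i$, $g_i(u,\bar v,0)-g_i(\bar u,\bar v,0)=O(\|u-\bar u\|^2)$, and at $(\bar u,\bar v,0)$ we have $\nabla_{r_i}g_i=0$, $g_i=h_i$ and $\nabla_yg_i=\nabla_{p_i}h_i$.*

*Then $\bar\lambda\in\Lambda^*$, and for every $\mu\in\Lambda^*$ there are $\bar z$ and $\bar q$ such that $(\bar u,\bar v,\mu,\bar z,\bar p=0,\bar q)$ is feasible for (NWP) with objective value $\bar Q$.*

*If, in addition, $(\bar u,\bar v,\mu,\bar w,0,\bar c)$ satisfies the $F$-condition and all feasible points of $\text{(NWP)}_\mu$ satisfy the $G$-condition, then this primal point is efficient for $\text{(NWP)}_\mu$.*

*Proof* Interchange $(X,S_1,C_1,D)$ with $(Y,S_2,C_2,E)$, and put

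$$\tilde f(y,x)=-f(x,y),\qquad\tilde h(y,x,r)=-g(x,y,r),\qquad\tilde g(y,x,p)=-h(x,y,p).$$

With $\tilde q=-c$ and $\tilde z=w$, the primal program for the new data has the constraints of (NWD) and the objective $-Q$. With $\tilde c=-q$ and $\tilde w=z$, the new dual has the constraints of (NWP) and the objective $-P$. Hypotheses (I)–(IV) become those of Theorem 3.2, which gives feasibility and equality of the values. Efficiency follows from Theorem 3.1. $\square$

The same substitution turns Theorem 3.3 into a converse duality theorem for locally Lipschitz kernels.
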